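# THE PRICE OF AN UNKNOWN CENTER OF SYMMETRY

Claude

*Autonomous unpublished manuscript*

A sample is drawn from $f(\cdot-\theta)$, where the even density $f$ and the center $\theta$ are unknown. Lo (1985) showed that, under finite Fisher information, ignorance of $\theta$ costs nothing asymptotically in estimating the distribution function of $f$. We ask what it costs in the worst decision problem about $f$, as measured by the Le Cam deficiency of the sample with respect to a centered sample. On a Hellinger ball of shapes, the uncentered sample is exactly as deficient as no sample at all. On nondegenerate classes with bounded score, exponential tails and log-density of Hölder smoothness $s\ge1$, the deficiency has exact order $n^{-(s-1)/2}$ for $s\le2$ and $n^{-(4s-3)/(4s+2)}$ for $s\ge2$. The upper bounds come from symmetrizing the data about randomly drawn centers.

*Key words and phrases.* Adaptation, deficiency, location parameter, symmetric distribution, total variation.

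## 1. Introduction and main results

Stein (1956) suggested, and Beran (1974) and Stone (1975) proved, that an unknown symmetric shape is asymptotically no obstacle to estimating its center. For the finite-sample side of this result see Gupta, Lee and Price (2023), Compton and Valiant (2025) and Wang and Gao (2026).

Lo (1985) exchanged the roles of the two parameters. Millar (1979) had shown that the symmetrized empirical distribution function (e.d.f.) is asymptotically minimax when the center is given. Lo proved that it remains locally asymptotically minimax for the shape, on shrinking Hellinger balls, when the center is replaced by a suitable $\sqrt n$-consistent estimate. Related work includes Schuster (1975) and Begun et al. (1983). Efromovich (2005) obtained an oracle result of the same kind for the density of regression errors.

Each of these results concerns one target. A statistician who is told the center, however, holds an i.i.d. sample from the shape and can use it for any purpose. This leads to two questions.

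(I) On Lo's Hellinger balls, is ignorance of the center harmless for all decision problems about the shape at once?

(II) If not, how smooth must the shape be, and how much is then lost?

Write $f_\theta=f(\cdot-\theta)$, and let $f^n$ be the law of $n$ independent observations from $f$. Put $\|P-Q\|=\sup_A|P(A)-Q(A)|$ and $h(f,g)=\|\sqrt f-\sqrt g\|_2$. For a class $\mathscr F$ of even densities define

$$\Delta_n(\mathscr F)=\inf_K\ \sup_{f\in\mathscr F,\ \theta\in\mathbb R}\|Kf_\theta^n-f^n\|,\tag{1.1}$$

where $K$ ranges over Markov kernels. This is the deficiency of Le Cam (1964). Any procedure that uses the true center, with a loss in $[0,1]$ not involving $\theta$, can be imitated without the center at an extra risk of at most $\Delta_n$. Our lower bounds use only losses of this type.

Orders of deficiencies are known for other comparisons, such as adding observations (Mammen, 1986; Axelrod et al., 2024) and passing from density estimation to white noise (Ray and Schmidt-Hieber, 2018). We know of no earlier determination of (1.1) for a nonparametric class.

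The answer to (I) is negative in the strongest possible sense.

**THEOREM 1.** *Let $f_0$ be any even density, let $r>0$, and let $B$ be the set of even densities $f$ with $h(f,f_0)<r$. For every $n$,*

$$\Delta_n(B)=\sup_{f\in B}\|f^n-f_0^n\|.$$

*The value is the same if $K$ receives any finite number $N$ of observations instead of $n$. In particular, $\Delta_n(B)\ge1-e^{-c^2/2}$ when $r=c/\sqrt n\le\sqrt2$.*

Thus it is minimax to discard the data and sample from $f_0$.

For (II), let $s\ge1$ and let $k$ be the largest integer strictly below $s$. Let $\mathscr F(s,L)$ consist of the even densities $f=e^{-\ell}$ such that, for all $x,y$,

$$f(x)\le Le^{-|x|/L},\qquad |\ell^{(j)}(x)|\le L\quad(1\le j\le k),\qquad|\ell^{(k)}(x)-\ell^{(k)}(y)|\le L|x-y|^{s-k}.$$

Every member has Fisher information at most $L^2$. The logistic density is a member when $L$ is large. Put

$$\rho_n=\begin{cases}n^{-(s-1)/2},&1\le s\le2,\\ n^{-(4s-3)/(4s+2)},&s\ge2.\end{cases}$$

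**THEOREM 2.** *Let $s\ge1$, and suppose that $\mathscr F(s,L')$ is nonempty for some $L'<L$. There is $c>0$ such that $\Delta_n(\mathscr F(s,L))\ge c\rho_n$ for all large $n$.*

To attain this bound, take an even working density $g$. Draw $\hat\theta$ from the density proportional to $v\mapsto\prod_ig(X_i-v)$, and multiply the residuals $X_i-\hat\theta$ by independent fair signs. Call this kernel $K_g$. The symmetrized e.d.f. of its output is Lo's shape estimator with center $\hat\theta$. For the standard normal density $\phi$, the center is $\bar X+Z/\sqrt n$, with $Z$ an independent standard normal variable.

**THEOREM 3.** *There are positive constants $C,\varepsilon_0$, depending only on $s$ and $L$, with the following properties.*

(i) *If $1\le s\le2$, then $\|K_\phi f_\theta^n-f^n\|\le C\rho_n$ for all $f\in\mathscr F(s,L)$ and all $\theta$.*

(ii) *Let $s>2$ and $f,g\in\mathscr F(s,L)$. Put $d=\log(f/g)$ and $\varepsilon(f,g)^2=\int(d'^2+d''^2)f$. If $\varepsilon(f,g)\le\varepsilon_0$, then for all $\theta$*

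$$\|K_gf_\theta^n-f^n\|\le C\{\varepsilon(f,g)n^{-1/2}+n^{-1}\}.$$

(iii) *If $s>2$, then $\Delta_n(\mathscr F(s,L))\le C\rho_n$.*

Under the hypothesis of Theorem 2 we therefore have

$$\Delta_n(\mathscr F(s,L))\asymp\rho_n,$$

and the deficiency tends to zero if and only if $s>1$. This answers (II).

**REMARK 1.** Theorem 1 does not conflict with Lo's result. Its proof uses rapidly oscillating densities, whose distribution functions are nearly equal. The case $s=1$ of Theorem 2 shows that bounded Fisher information does not remove the obstruction. For comparison, the smoothness threshold for equivalence with white noise is $1/2$ (Nussbaum, 1996; Brown and Zhang, 1998).

**REMARK 2.** Here is a heuristic for the change at $s=2$. An error of order $n^{-1/2}$ in the center damps a symmetric feature of width $1/m$ by a fraction $m^2/n$. The feature has height at most $m^{-s}$, so the sample changes by about $n^{-1/2}m^{2-s}$. If $s<2$, the worst features are as narrow as the error itself. If $s>2$, they are the widest ones that cannot be estimated and restored, with $m\asymp n^{1/(2s+1)}$.

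**REMARK 3.** When $g=f$, the residuals are exactly i.i.d. This is a familiar property of pivots evaluated at posterior draws (Johnson, 2007; compare Durbin, 1961). Part (ii) of Theorem 3 shows that, after the signs are randomized, an error in $g$ is discounted by a factor $n^{-1/2}$.

**REMARK 4.** We do not identify the constants in Theorems 2 and 3. The classes exclude normal and Cauchy tails, and the procedure in part (iii) uses $s$ and $L$.

## 2. Proofs of theorems

**PROOF OF THEOREM 1.** The constant kernel $f_0^n$ gives the upper bound. For the lower bound fix $f\in B$ and $\delta>0$.

Any mass of $f$ on $\{f_0=0\}$ can be moved to a small symmetric subset of $\{f_0>0\}$, with arbitrarily little change in $h(f,f_0)$ and $\|f^n-f_0^n\|$. So assume there is none. Let $\nu$ be the law of $f/f_0$ under $f_0$, and let $\Lambda$ be a product of $n$ independent variables with law $\nu$. The function $\varphi(z)=E\min(z,\Lambda)$ is concave and nondecreasing, and $\varphi(1)=1-\|f^n-f_0^n\|$.

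In the torus $(\mathbb R/\mathbb Z)^m$, the subgroup $\mathbb G=\{0,\frac12\}^m$ has the symmetric fundamental domain $D=(-\frac14,\frac14)^m$. Choose functions $V_\gamma$, $\gamma\in\mathbb G$, of $|u_1|$ that are i.i.d. with law $\nu$ when $u$ is uniform on $D$. Set $R(u+\gamma)=V_\gamma(u)$ for $u\in D$. Since $\gamma=-\gamma$, the function $R$ is even. Its translates by $\mathbb G$ are i.i.d. under Haar measure.

For independent uniform points $U_1,\dots,U_n$ of the torus put

$$\Lambda_\gamma=\prod_iR(U_i+\gamma),\qquad W=\sup_{z\ge0}\Big|2^{-m}\sum_\gamma\min(z,\Lambda_\gamma)-\varphi(z)\Big|.$$

The variable $W$ is at most the $L^1$ distance between the distribution function of $\Lambda$ and the e.d.f. of $2^m$ independent copies. As $E\Lambda=1$, we can fix $m$ with $EW<\delta$. Also $\|\sqrt R-1\|_2=h(f,f_0)<r$. Both inequalities survive convolution of $R$ with a sufficiently concentrated smooth even density. We may therefore take $R$ continuous.

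Let $\alpha\in\mathbb R^m$ have rationally independent coordinates, and define even densities

$$p_\gamma(x)=f_0(x)R(\omega x\alpha+\gamma)/Z_\gamma .$$

If $X\sim f_0$, the Riemann–Lebesgue lemma shows that $\omega X\alpha$ becomes uniform on the torus as $\omega\to\infty$. Hence $Z_\gamma\to1$. For large $\omega$ every $p_\gamma$ is in $B$, and $EW<\delta$ holds with $\Lambda_\gamma=p_\gamma^n/f_0^n$ and expectation under $f_0^n$.

By Kronecker's theorem there are $t_\gamma$, independent of $\omega$, with $\sup|R(\cdot+\gamma-t_\gamma\alpha)-R|\le\delta$. Translation is continuous in $L^1$, so for large $\omega$

$$\|p_\gamma(\cdot-t_\gamma/\omega)-p_0\|\le\delta\qquad(\gamma\in\mathbb G).$$

If $K$ has worst-case error $\Delta$, then $Q=Kp_0^N$ satisfies $\|Q-p_\gamma^n\|\le\Delta+N\delta$ for every $\gamma$. Let $q$ be the density of the absolutely continuous part of $Q$ with respect to $f_0^n$. Jensen's inequality gives

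$$1-\Delta-N\delta\le2^{-m}\sum_\gamma E\min(q,\Lambda_\gamma)\le E\varphi(q)+\delta\le\varphi(1)+\delta .$$

Let $\delta\to0$. The last assertion follows from $\|f^n-f_0^n\|\ge1-(1-h(f,f_0)^2/2)^n$. □

From now on $n$ is large, and $c,C$ denote positive constants independent of $n$.

For Theorem 2 we compare Bayes risks on a hypercube, as do Brown and Zhang (1998), Ray and Schmidt-Hieber (2018) and Axelrod et al. (2024). The difference to be detected can be much smaller than $n^{-1/2}$. We therefore choose a gain function whose regret can be bounded directly, without expanding either risk.

Fix $f_*\in\mathscr F(s,L')$ and a nonzero smooth $\psi$, supported in $[\frac14,\frac34]$, with $\int\psi=0$. Let $m=\lfloor\sqrt n\rfloor$ if $s\le2$, and $m=\lceil n^{1/(2s+1)}\rceil$ otherwise. For $\sigma\in\{-1,1\}^m$ put

$$\psi_j(x)=\psi(m|x|-j+1),\qquad a=a_0m^{-s},\qquad f_\sigma=f_*+a\sum_{j=1}^m\sigma_j\psi_j .$$

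The function $\log(f_\sigma/f_*)$ has Hölder norm $O(a_0)$ at smoothness $s$. Fix $a_0\le1$ so small that every $f_\sigma$ is in $\mathscr F(s,L)$. For a constant $\kappa\le\frac14$ to be chosen, set

$$\beta=a\sqrt{n/m}\le1,\qquad\tau=\kappa/\sqrt n,\qquad\zeta=m\tau\le\kappa .$$

Then

$$\beta\zeta^2\sqrt m=a_0\kappa^2m^{2-s}n^{-1/2}\asymp\rho_n.\tag{2.1}$$

Give $\sigma$ the uniform prior, and let $P_\theta$ be the law of the sample when the center is $\theta\in\{0,\tau\}$. The $\psi_j$ have disjoint supports. So, for a given $\theta$, the $\sigma_j$ are independent a posteriori, with means

$$\mu_j^\theta=\tanh\Lambda_j^\theta,\qquad\Lambda_j^\theta=\sum_i\operatorname{artanh}\{a(\psi_j/f_*)(X_i-\theta)\}.$$

Let $z_j^\theta$ be the point of $[-1,1]$ nearest to $\mu_j^\theta/\beta$.

**LEMMA 1.** *There are $p,\kappa_0>0$ such that, for each $\kappa\in(0,\kappa_0]$ and all large $n$,*

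$$P_0\{|z^0-z^\tau|^2\ge pm\zeta^2\}\ge p .$$

PROOF. Fix $\sigma$ and $j$, and sample from $f_\sigma$. The bounds below are uniform in $\sigma,j,\kappa$. Put

$$\chi=a^{-1}\operatorname{artanh}(a\psi_j/f_*),\qquad\chi_1=\{\chi(\cdot-\tau)-\chi\}/\zeta .$$

Both functions are bounded and vanish unless $j-1\le m|x|\le j$. Consider

$$(U,V)=\Big(\frac{\Lambda_j^0}{\beta},\ \frac{\Lambda_j^\tau-\Lambda_j^0}{\beta\zeta}\Big)=\sqrt{m/n}\,\sum_i(\chi,\chi_1)(X_i).$$

Since $\int\psi_j=0$, we have $\int\chi f_\sigma=O(a/m)$, so $EU=O(\beta)$. Since $\chi$ and $f_\sigma$ are even,

$$\int\chi_1f_\sigma=\frac1{2\zeta}\int\chi(x)\{f_\sigma(x+\tau)+f_\sigma(x-\tau)-2f_\sigma(x)\}\,dx=O\Big(\frac{\tau^{s\wedge2}}{m\zeta}\Big).$$

Thus $EV=O(\sqrt n\,m^{-3/2}\tau^{(s\wedge2)-1})$, which is bounded for both choices of $m$.

At $x=\pm(j-1+w)/m$, $0\le w\le1$, we have

$$(\chi,\chi_1)(x)=(\psi(w),\mp\psi'(w))/f_*(j/m)+O(\kappa)+o(1).$$

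The covariance matrix of $(U,V)$ is therefore

$$\frac{2}{f_*(j/m)}\operatorname{diag}\Big(\int\psi^2,\int\psi'^2\Big)+O(\kappa)+o(1).$$

For small $\kappa_0$ its eigenvalues are bounded away from zero and infinity. The summands tend to zero uniformly. The central limit theorem, applied along subsequences, now gives $P\{|U|\le\frac14,\ 1\le V\le2\}\ge p_1$ for a fixed $p_1>0$.

On this event $|\Lambda_j^0|,|\Lambda_j^\tau|\le\beta\le1$, so $z_j^\theta=\mu_j^\theta/\beta$. As $\tanh'\ge\frac13$ on $[-1,1]$, we get $|z_j^0-z_j^\tau|\ge\zeta/3$. The proportion of such $j$ has mean at least $p_1$. It is therefore at least $p_1/2$ with probability at least $p_1/2$. Take $p=p_1/18$. □

**PROOF OF THEOREM 2.** For $z,\mu\in[-1,1]$ let $e(z,\mu)=z\mu/2-\beta z^2/4$, which lies in $[-1,1]$. The point $z_j^\theta$ maximizes $e(\cdot,\mu_j^\theta)$, and

$$e(z_j^\theta,\mu_j^\theta)-e(z,\mu_j^\theta)\ge\beta(z-z_j^\theta)^2/4.\tag{2.2}$$

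Put $W^\theta=\sum_je(z_j^\theta,\mu_j^\theta)$. Its law under $P_\theta$ does not depend on $\theta$. Call its mean $w_0$.

Changing one observation changes $W^\theta$ by $O(a)$. Changing one $\sigma_j$ changes $f_\sigma$ by $O(a/m)$ in total variation, and hence, by coupling, changes $E(W^\theta\mid\sigma)$ by $O(na^2/m)=O(1)$. Two applications of the Efron–Stein inequality give

$$\operatorname{Var}W^\theta\le C(na^2+m)\le Cm.\tag{2.3}$$

For $\nu\in[-1,1]^m$ define

$$G(\nu)=E\,\Phi\{(\xi_1+\dots+\xi_m-w_0)/\sqrt m\},$$

where $\Phi$ is the normal distribution function and the $\xi_j$ are independent signs with means $\nu_j$. The function $G$ is affine and increasing in each coordinate. By Chebyshev's inequality, for each $M$ there is $c_M>0$ such that

$$\partial_jG(\nu)\ge c_M/\sqrt m\quad\text{for all }j,\ \text{ if }\ \Big|\sum_i\nu_i-w_0\Big|\le(M+1)\sqrt m.\tag{2.4}$$

Consider the decision problem with actions $z\in[-1,1]^m$ and gain $G((e(z_j,\sigma_j))_j)\in[0,1]$. By posterior independence, the posterior expected gain for a given $\theta$ is $G((e(z_j,\mu_j^\theta))_j)$. So $z^\theta$ is the Bayes action. Let $r_\theta(z)\ge0$ be the posterior regret of $z$.

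Integrate (2.4) along the segment from $(e(z_j^\theta,\mu_j^\theta))_j$ to $(e(z_j,\mu_j^\theta))_j$. No coordinate increases along it, and (2.2) gives

$$r_\theta(z)\ge c_M\min\Big\{1,\frac{\beta|z-z^\theta|^2}{4\sqrt m}\Big\}\quad\text{if }|W^\theta-w_0|\le M\sqrt m.\tag{2.5}$$

The bound on Fisher information gives $\|P_0-P_\tau\|\le\kappa L/2$. Fix $\kappa\le\kappa_0$ so that this is at most $p/8$. By (2.3), fix $M$ with $P_\theta\{|W^\theta-w_0|>M\sqrt m\}\le p/8$.

Let $A$ be the event that the inequality in Lemma 1 holds and that the condition in (2.5) holds for both centers. Then $(P_0\wedge P_\tau)(A)\ge p/2$. Every $z$ is at distance at least $|z^0-z^\tau|/2$ from one of $z^0,z^\tau$. By (2.1) and (2.5),

$$r_0(z)+r_\tau(z)\ge c\rho_n\quad\text{on }A,\text{ for every }z.$$

For any randomized rule, the expected regrets under $P_0$ and $P_\tau$ thus sum to at least $cp\rho_n/2$. On the other hand, a kernel with error $\Delta$, followed by the rule $z^0$, has expected regret at most $\Delta$ under each center. Hence $\Delta\ge cp\rho_n/4$. □

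We turn to Theorem 3. Constants now depend only on $s$, $L$ and any indicated subscript. By equivariance take $\theta=0$ in parts (i) and (ii). Write $t=\hat\theta$ and $Y_i=X_i-t$. The joint density of $(Y,t)$ is

$$\prod_if(y_i+t)\ \frac{\prod_ig(y_i)}{\int\prod_ig(y_i+u)\,du}.\tag{2.6}$$

For a function $r$, write $r^{\rm e}(y)=\{r(y)+r(-y)\}/2$. The next lemma reduces the problem to one coordinate. Its first step is a discrete form of an inequality of Kabanov, Liptser and Shiryaev (1986).

**LEMMA 2.** *Let $p$ be the conditional density of $Y_1$ given either $(Y_2,\dots,Y_n)$ or $(Y_2,\dots,Y_n,t)$. Then*

$$\|K_gf^n-f^n\|^2\le81\,n\,Eh^2(p^{\rm e},f).$$

*If $p$ is proportional to $fr$, then $h^2(p^{\rm e},f)\le4\int(r^{\rm e}-1)^2f$.*

PROOF. Let $Y^*$ be the output of $K_g$, and let $p_i$ be the conditional density of $Y_i^*$ given its predecessors. Put

$$w_i=\sqrt{f/p_i}\,(Y_i^*)-1,\qquad H=\sum_iEh^2(p_i,f).$$

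Conditionally, $w_i$ has mean $-h^2(p_i,f)/2$ and second moment at most $h^2(p_i,f)$. Since $\log(1+w)\ge w-w^2$ for $w\ge-\frac12$, the total variation distance equals

$$E\Big(1-\prod_i(1+w_i)^2\Big)_+\le P\{\min_iw_i<-\tfrac12\}+2E\Big|\sum_iw_i\Big|+2E\sum_iw_i^2\le2\sqrt H+7H .$$

Being at most one, it is at most $9\sqrt H$. By convexity of $h^2$, conditioning on more variables can only increase $H$. Exchangeability then gives the first assertion.

For the second, use $\|u/\|u\|_2-\sqrt f\|_2\le2\|u-\sqrt f\|_2$ with $u=\sqrt{fr^{\rm e}}$, and $|\sqrt x-1|\le|x-1|$. □

**PROOF OF THEOREM 3, PART (i).** Condition on $Y_2,\dots,Y_n,t$, and put $S=n^{-1}\sum_{j\ge2}Y_j$. By (2.6) we may take

$$r(y)=\exp\{\ell(y)-\ell(y+t)-yS-y^2/(2n)\}.$$

The odd part of the exponent is bounded by $L|t|+|yS|$. The even part is $-y^2/(2n)+O(|t|^s)$. If $|t|,|S|\le1/(8L)$, it follows that

$$|r^{\rm e}(y)-1|\le C\{|t|^s+y^2/n+y^2S^2\}e^{|y|/(8L)}.$$

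Now $t=\bar X+Z/\sqrt n$ and $S=-Z/\sqrt n-Y_1/n$ have fourth moments $O(n^{-2})$. Using $h^2\le2$ on the exceptional event, we get $Eh^2(p^{\rm e},f)\le Cn^{-s}$. Apply Lemma 2. □

For part (ii), write $\varepsilon=\varepsilon(f,g)$ and $\ell_\lambda=-\log f+\lambda d$ for $0\le\lambda\le1$. Each $\ell_\lambda$ is even and obeys the derivative bounds of the class. Moreover,

$$|x|/L-C\le\ell_\lambda(x)\le L|x|+C.\tag{2.7}$$

Here the upper bound holds because each density in the class has mass at least $\frac12$ on a fixed interval and has a Lipschitz logarithm.

Let $\Pi_\lambda$ have density proportional to $e^{-H_\lambda}$, where

$$H_\lambda(v)=\sum_{j\ge2}\{\ell_\lambda(X_j-v)-\ell_\lambda(X_j)\},$$

and put

$$\Xi=1+\max_{\lambda=0,1}n^{-1/2}\Big|\sum_{j\ge2}\ell_\lambda'(X_j)\Big|.$$

Since $\ell_\lambda'$ is odd and bounded, every moment of $\Xi$ is bounded.

**LEMMA 3.** *If $\varepsilon_0$ is small and $\varepsilon\le\varepsilon_0$, there is an event $\Omega$, determined by the sample and of probability $1-O(n^{-3})$, on which for all $\lambda$ and all integers $j\ge0$*

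$$\int|v|^je^{L|v|}\Pi_\lambda(dv)\le C_j(\Xi/\sqrt n)^j,\qquad\int_{|v|>1/2}e^{(L+1)|v|}\Pi_\lambda(dv)\le Ce^{-cn}.$$

*On $\Omega$, the variable $T=\Xi+\sqrt n|t|$ satisfies $E(T^j\mid X_1,\dots,X_n)\le C_j\Xi^j$.*

PROOF. We first show that, outside an event of probability at most $Ce^{-cn}$,

$$cn\min(v^2,|v|)-\sqrt n\,\Xi|v|\le H_\lambda(v)\le Lnv^2+\sqrt n\,\Xi|v|\tag{2.8}$$

for all $v$ and $\lambda$. The upper bound is Taylor's formula. With the stated probability $\sum|X_j|\le Cn$, and then (2.7) gives the lower bound for $|v|\ge V$, a large constant.

For $|v|\le V$ write

$$H_\lambda(v)=-v\sum_{j\ge2}\ell_\lambda'(X_j)+v^2\sum_{j\ge2}R_\lambda(X_j,v),\qquad R_\lambda(x,v)=\int_0^1(1-w)\ell_\lambda''(x-wv)\,dw .$$

The quantity $v^2ER_0(X_1,v)$ is the Kullback–Leibler divergence between $f$ and $f_v$. By Pinsker's inequality it is at least $2(\int_0^vf)^2\ge cv^2$. Also $|ER_\lambda-ER_0|\le e^{LV}\varepsilon$. So $ER_\lambda\ge c$ when $\varepsilon_0$ is small. The functions $R_\lambda$ are bounded, affine in $\lambda$ and, because $s>2$, uniformly equicontinuous in $v$. Hoeffding's inequality on a finite net proves (2.8).

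Let $\Omega$ be the event that (2.8) holds and $\Xi\le n^{1/4}$. In the variable $z=\sqrt nv$ we have $\int e^{-H_\lambda}dz\ge c/\Xi$, and $H_\lambda\ge c\min(z^2,\sqrt n|z|)$ for $|z|\ge C\Xi$. Integration gives the two displayed bounds.

Finally, the conditional law of $t$ has density at most $e^{L|v|}\int e^{L|u|}\Pi_1(du)\le Ce^{L|v|}$ with respect to $\Pi_1$. This gives the bound for $T$. □

**PROOF OF PART (ii).** This time condition only on $Y_2,\dots,Y_n$. Integrating $t$ out of (2.6) shows that we may take $r=M_0/M_1$, where

$$M_\lambda(y)=\int\exp\{\ell_\lambda(y)-\ell_\lambda(y+t-v)\}\,\Pi_\lambda(dv).$$

The law of $t-v$ under $\Pi_\lambda$ depends only on $Y_2,\dots,Y_n$, so $M_\lambda$ does too.

Define

$$d^*(x)=|d'(x)|+\sup_{0<|u|\le1}\int_0^1|d''(x+wu)|\,dw,$$

$$\Gamma=n^{-1/2}\Big|\sum_{j\ge2}d'(X_j)\Big|+n^{-1}\sum_{j\ge2}d^*(X_j).$$

The density $f$ varies by a bounded factor on intervals of length three. The Hardy–Littlewood maximal inequality, applied on each unit interval, gives $\int d^{*2}f\le C\varepsilon^2$. Since $d'$ is odd and $d^*$ is bounded, a fourth-moment calculation gives

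$$(E\Gamma^4)^{1/4}\le C(\varepsilon+n^{-1/2}).\tag{2.9}$$

The function $D=H_1-H_0$ satisfies $|D(v)|\le\Gamma(1+nv^2)$ for $|v|\le1$, and $|D(v)|\le2Ln|v|$ everywhere.

Write

$$\exp\{\ell_\lambda(y)-\ell_\lambda(y+u)\}=1+a_\lambda(y,u)+b_\lambda(y,u),$$

with $a_\lambda$ even and $b_\lambda$ odd in $y$. Because $\ell_\lambda$ is even, these functions have the same parities in $u$. Hence

$$|a_\lambda|\le Cu^2e^{L|u|},\qquad|b_\lambda|\le C|u|e^{L|u|}.$$

The $\lambda$-derivative of the exponential is always bounded by $C|u|e^{L|u|}$. For $|u|\le1$ it equals $-ud'(y)+O(u^2d^*(y))$, so in that range

$$|\partial_\lambda a_\lambda|\le Cu^2d^*(y),\qquad|\partial_\lambda b_\lambda|\le C|u|d^*(y).$$

Put $u=t-v$ and integrate against $\Pi_\lambda$, to obtain $M_\lambda=1+A_\lambda+B_\lambda$ with $A_\lambda$ even and $B_\lambda$ odd. We have

$$\partial_\lambda A_\lambda=\int\partial_\lambda a_\lambda\,d\Pi_\lambda-\operatorname{Cov}_{\Pi_\lambda}(a_\lambda,D),$$

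and likewise for $B_\lambda$.

By Lemma 3, the event $\Omega'=\Omega\cap\{T\le n^{1/4}\}$ has probability $1-O(n^{-3})$. On it, split the integrals at $|v|=\frac12$ and use Lemma 3 again. This gives

$$|A_\lambda|\le CT^2/n,\qquad|\partial_\lambda A_\lambda|\le CT^4(d^*+\Gamma)/n+Ce^{-cn},$$

$$|B_\lambda|\le CT/\sqrt n,\qquad|\partial_\lambda B_\lambda|\le CT^3(d^*+\Gamma)/\sqrt n+Ce^{-cn}.$$

In the even part of $r$, the larger terms $B_\lambda$ occur only in products:

$$r^{\rm e}-1=\frac{(A_0-A_1)(1+A_1)-(B_0-B_1)B_1}{(1+A_1)^2-B_1^2}.$$

On $\Omega'$ the denominator exceeds $\frac12$, so $|r^{\rm e}-1|\le CT^4(d^*+\Gamma)/n+Ce^{-cn}$. Use $h^2\le2$ off $\Omega'$. By Lemmas 2 and 3, the Cauchy–Schwarz inequality and (2.9),

$$Eh^2(p^{\rm e},f)\le Cn^{-2}E\{\Xi^8(\varepsilon^2+\Gamma^2)\}+Cn^{-3}\le C(\varepsilon^2n^{-2}+n^{-3}).$$

The first assertion of Lemma 2 completes the proof. □

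It remains to estimate the working density. The construction is in the Appendix.

**LEMMA 4.** *Let $s>2$. There is an estimator $\hat g$, based on $n$ observations from $f_\theta$ and taking countably many values in $\mathscr F(s,L)$, such that uniformly in $f\in\mathscr F(s,L)$ and $\theta$,*

$$E\varepsilon(f,\hat g)\le Cn^{-(s-2)/(2s+1)},\qquad P\{\varepsilon(f,\hat g)>\varepsilon_0\}\le C/n .$$

**PROOF OF PART (iii).** We use the two-step localization of Nussbaum (1996). Split the sample into halves $X',X''$ of sizes $n',n''$. Compute $\hat g$ from $X'$, and apply $K_{\hat g}$ to $X''$ to obtain $Y''$. By part (ii) and Lemma 4, the law of $(X',Y'')$ is within

$$C\{n^{-1/2-(s-2)/(2s+1)}+n^{-1}\}\le C\rho_n$$

of $f_\theta^{n'}\otimes f^{n''}$.

Now compute a second working density from $Y''$, and use it to transform $X'$ into $Y'$. If the input to this step had exactly the product law above, $(Y',Y'')$ would be within $C\rho_n$ of $f^n$, by the same argument. Kernels contract total variation, so the total error is at most the sum of the two errors. □

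## APPENDIX

**PROOF OF LEMMA 4.** The vector $(f,f',f'')(x)$ lies in the closed convex cone

$$\mathscr C=\{(z_0,z_1,z_2):|z_1|,|z_2|\le(L+L^2)z_0\}.$$

Put $J(z)=z/\sqrt{z_0}$ on $\mathscr C$, with $J(0)=0$. If $z_0\ge w_0>0$, then

$$J(z)-J(w)=(z-w)z_0^{-1/2}+w(z_0^{-1/2}-w_0^{-1/2}).$$

Since $|w|\le Cw_0$, it follows that

$$|J(z)-J(w)|^2\le C\frac{|z-w|^2}{\max(z_0,w_0)}\le C|z-w|.\tag{A1}$$

Write $J_f=J(f,f',f'')$, an element of $L^2(\mathbb R)^3$. The identities $\ell'=-f'/f$ and $\ell''=(f'/f)^2-f''/f$, with the bounds defining the class, give

$$\varepsilon(f,g)\le C\|J_f-J_g\|_2,\qquad\|J_{f_\delta}-J_f\|_2\le C|\delta|^{\min(1,s-2)}\quad(|\delta|\le1).\tag{A2}$$

Center one half of the observations at the mean $\bar\theta$ of the other half. Given $\bar\theta$, this produces an i.i.d. sample $V_1,\dots,V_{n_1}$ from $f_\delta$, where $\delta=\theta-\bar\theta$. We have $E\delta^4=O(n^{-2})$. As $\varepsilon$ is bounded on the class, we may restrict attention to $|\delta|\le1$.

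Let $\Psi$ be smooth and supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,k$. Put $b=n^{-1/(2s+1)}$ and $b_x=b(1+|x|)^{1/2}$. For $|x|\le\log^2n$ we have $b_x\le1$, and we set

$$\hat z_j(x)=\frac1{n_1b_x^{j+1}}\sum_i\Psi^{(j)}\Big(\frac{x-V_i}{b_x}\Big),\qquad j=0,1,2 .$$

Project $\hat z(x)$ onto $\mathscr C$, which does not increase its error, and apply $J$. Call the result $\hat J(x)$. Put $\hat J(x)=0$ for $|x|>\log^2n$.

The Hölder norm of $f_\delta$ on $[x-1,x+1]$ is at most $Cf(x)$, and $f_\delta(x)\asymp f(x)$. So $\hat z(x)$ has bias at most $Cf(x)b_x^{s-2}$ and variance at most $Cf(x)/(nb_x^5)$. By the first inequality in (A1), conditionally on $\delta$,

$$E\|\hat J-J_{f_\delta}\|_2^2\le C\int\Big\{f(x)b_x^{2s-4}+\frac1{nb_x^5}\Big\}dx+C\int_{|x|>\log^2n}f\le Cb^{2s-4}.\tag{A3}$$

For the probability bound, Rosenthal's inequality shows that the $j$th absolute moment of the error of $\hat z(x)$ is at most $C_jn^{-cj}$. This holds uniformly in $|x|\le\log^2n$, with $c>0$ independent of $j$. The second inequality in (A1) and Minkowski's inequality give

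$$E\|\hat J-J_{f_\delta}\|_2^{2j}\le C_jn^{-cj/2}.$$

Taking $j$ large, we see that $\|\hat J-J_{f_\delta}\|_2$ exceeds any fixed positive number with probability $O(1/n)$.

Finally, fix a countable subset of $\mathscr F(s,L)$ that is dense for $\|J_f-J_g\|_2$. Let $\hat g$ be its first member that minimizes $\|\hat J-J_g\|_2$ to within $1/n$. By (A2),

$$\varepsilon(f,\hat g)\le C\{\|\hat J-J_{f_\delta}\|_2+|\delta|^{\min(1,s-2)}+n^{-1}\}.$$

Since $\frac12\min(1,s-2)\ge(s-2)/(2s+1)$, both assertions follow. □
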